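# Near-Optimal Regret against Interpolating Classifiers under Partial Feedback: Efficient for the Euclidean Norm and, Assuming Bipartite Planted Clique, for No Larger p-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which potential-based learners can be adapted to partial (bandit) feedback while keeping both their regret and their polynomial running time. Regret is the number of mistakes in excess of an interpolating classifier, that is, a linear classifier whose scores are 1 for one class and 0 for the others. For the Euclidean norm, and hence for every bounded kernel, we give a polynomial-time algorithm with regret $\tilde O(B\sqrt{KL}+KB^2)$. Here $K$ is the number of classes, and $B$ and $L$ are known bounds on the norm and the mistakes of the classifier. The bound depends on neither the dimension nor the number of trials $T$, and its leading term is optimal up to a logarithmic factor. To our knowledge, the best earlier dimension-free rate in polynomial time was $T^{2/3}$.

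For instances bounded in a $p$-norm with $2<p<\infty$, regret $\tilde O(B\sqrt T)$ remains attainable with full feedback or with unlimited computation. We show that, under the bipartite planted clique conjecture, no polynomial-time learner with partial feedback has regret $\tilde O(B^c\sqrt T)$ against adaptive adversaries for any $c<(p+2)/4$, even with three classes.

## 1 Introduction

In online multi-class learning with partial feedback, the learner is told only whether its prediction was right. Wang, Jin and Valizadegan (2010) proposed a general way to bring potential-based learners into this setting: explore uniformly at a rate $\gamma$, and update with an importance-weighted gradient. Their scheme contains the Banditron (Kakade et al., 2008) and an exponential gradient algorithm. It treats all potentials alike, and it turns regret $\sqrt T$ into regret $T^{2/3}$.

We ask whether this loss is necessary, and whether the answer depends on the potential. The $\sqrt T$ bounds later obtained for convex surrogate losses do not settle the question, because those losses charge the competitor more than one unit per mistake. We therefore count actual mistakes on both sides, and measure a competing labelling by the norm $B$ needed to interpolate it. With full feedback, every $p$-norm potential, from the Perceptron ($p=2$) towards Winnow ($p\to\infty$), efficiently attains regret $\tilde O(B\sqrt T)$ in this sense. With partial feedback the family splits in two.

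1. **For $p=2$, partial feedback has no computational price.** We square the scores, which makes them nonnegative linear functions of a matrix, and use a matrix potential. The resulting algorithm needs no uniform exploration and has regret $\tilde O(B\sqrt{KL}+KB^2)$ (Theorem 2). The leading term is optimal up to a logarithm (Theorem 3). Against adaptive adversaries, no bound in terms of a convex surrogate of the scores implies this result (Proposition 3).

2. **For every $p>2$, it has a polynomial price,** assuming the bipartite planted clique conjecture and allowing adaptive adversaries. For finite $p$, an efficient learner with regret $B^c\sqrt T$ needs $c\ge(p+2)/4$, although $c=1$ is attainable with unlimited time (Theorem 4 and Proposition 4).

Section 2 discusses earlier work. Section 3 develops the matrix potential and applies it to the Euclidean norm. Section 4 treats larger $p$, and Section 5 lists what remains open.

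## 2 Related Work

The $p$-norm potentials are due to Grove et al. (2001). Most work after the Banditron bounds mistakes by a surrogate loss plus $O(\sqrt T)$ (Beygelzimer et al., 2017; van der Hoeven, 2020; van der Hoeven et al., 2021; Shibukawa et al., 2025). For an interpolating classifier with $L$ mistakes, a hinge loss bound starts from $2L$. Foster and Krishnamurthy (2018) obtain a dimension-free $T^{2/3}$ rate for the ramp loss and an efficient, dimension-dependent $\sqrt T$ rate for a hinge loss. The case $L=0$ of our problem is covered by the strongly separable case of Beygelzimer et al. (2019).

Optimal regret in actual mistakes is attained by running Exp4 (Auer et al., 2002) over $T^{O(B^2)}$ experts (Ben-David et al., 2009; Daniely & Helbertal, 2013). Allen-Zhu et al. (2018) replaced $T$ by $L$ for explicitly listed experts. Oracle-efficient methods avoid the enumeration, but assume i.i.d. instances and an exact optimization oracle (Agarwal et al., 2014; Buzaglo & Hazan, 2026; Banihashem & Hajiaghayi, 2026). We assume neither.

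Our algorithm combines several known tools:

- the matrix exponential update (Tsuda et al., 2005), with its local-norm analysis (Hazan et al., 2012);
- a shifted entropy, close to that of Ghai et al. (2020);
- positive semidefinite models of nonnegative functions (Marteau-Ferey et al., 2020);
- the removal of small probabilities (Allenberg et al., 2006; Allen-Zhu et al., 2018).

Kotłowski and Neu (2019) use matrix updates under bandit feedback for principal component analysis.

Computational gaps between interactive and supervised learning are known for reinforcement learning (Golowich et al., 2024) and for bandits with exponentially many arms (Brukhim et al., 2025). Diakonikolas et al. (2023) give statistical query evidence of a gap for noisy halfspaces. Our reduction follows the tradition of Berthet and Rigollet (2013). Its adversary, which moves on once the learner explores, adapts an idea of Marinov and Zimmert (2021). The construction in Theorem 3 is in the spirit of Erez et al. (2024).

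## 3 A Matrix Potential for Multi-class Learning with Partial Feedback

We first state the problem, then analyze a general algorithm for positive semidefinite scores, and then specialize it.

### 3.1 Regret against Interpolating Classifiers

In trial $t=1,\dots,T$, an adversary chooses an instance $\mathbf x_t\in\mathbb R^d$ and a label $y_t\in\{1,\dots,K\}$. The learner sees $\mathbf x_t$, draws a prediction $\tilde y_t$, and observes the indicator $[\tilde y_t=y_t]$. An *adaptive* adversary may use the earlier predictions, and an *oblivious* one may not. We write $M$ for the number of mistakes of the learner, $\mathrm E_t$ for the expectation over $\tilde y_t$, and $\mathbf 1_k$ for the $k$th basis vector of $\mathbb R^K$.

Fix $p\in[2,\infty]$, let $1/p+1/q=1$, and assume $\|\mathbf x_t\|_p\le1$. For $U=(\mathbf u_1,\dots,\mathbf u_K)\in\mathbb R^{d\times K}$, put $\|U\|_q^2=\sum_k\|\mathbf u_k\|_q^2$. We call $U$ *interpolating* if in every trial
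$$U^\top\mathbf x_t=\mathbf 1_{h_t}\quad\text{for some class }h_t .$$
The classes $h_t$ need not agree with the labels $y_t$. The regret against a fixed interpolating $U$ is
$$\mathrm E[M-L(U)],\qquad L(U)=\sum_t[h_t\ne y_t].$$

If the instances are fixed and their Gram matrix $\Gamma$ is invertible, as with a Gaussian kernel on distinct points, then every labelling is interpolated by some $U$. The least value of $\|U\|_2^2$ is $\sum_k\mathbf h_k^\top\Gamma^{-1}\mathbf h_k$, where $\mathbf h_k$ is the indicator vector of class $k$. This is a standard complexity measure for kernel methods (see, e.g., Arora et al., 2019).

### 3.2 Potential-based Learning with Positive Semidefinite Scores

Suppose that each instance supplies symmetric matrices $A_{t,1},\dots,A_{t,K}$ with
$$0\preceq A_{t,k}\preceq I,\qquad \operatorname{tr}A_{t,k}\le\tau .$$
A hypothesis is a matrix $V\succeq0$. It gives class $k$ the score $\langle V,A_{t,k}\rangle=\operatorname{tr}(VA_{t,k})\ge0$, and its loss is
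$$\ell_t(V)=\sum_{k\ne y_t}\langle V,A_{t,k}\rangle+\Big(1-\sum_k\langle V,A_{t,k}\rangle\Big)_+ .$$
If the scores form a probability vector, $\ell_t(V)$ is the probability that a class drawn from it is wrong.

On symmetric matrices we use the potential
$$\Phi(\Theta)=\alpha\operatorname{tr}(e^\Theta-\Theta-I),\qquad \nabla\Phi(\Theta)=\alpha(e^\Theta-I).$$
Let $\Theta_+$ denote $\Theta$ with its negative eigenvalues replaced by zero.

**Algorithm 1** Matrix Potential Algorithm for Partial Feedback

1. Given $\varepsilon\in(0,1)$, set $\eta=\varepsilon/(32K)$, $\alpha=\eta/\tau$ and $\Theta_1=0$.
2. For $t=1,\dots,T$:
   1. Compute $V_t=\nabla\Phi(\Theta_t)$ and $z_k=\langle V_t,A_{t,k}\rangle$.
   2. Set $Z=\max\{1,\sum_kz_k\}$, $\pi_k=z_k/Z$, $r=1-\sum_k\pi_k$ and $\hat y=\arg\max_k\pi_k$.
   3. For $k\ne\hat y$, set $P_k=(\pi_k-6\eta)[\pi_k\ge12\eta]$. Set $P_{\hat y}=1-\sum_{k\ne\hat y}P_k$.
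   4. Predict $\tilde y_t\sim P$ and observe $[\tilde y_t=y_t]$.
   5. With $b=[r\ge4K\eta]$, compute
   $$G_t=\frac{[\tilde y_t\ne y_t]}{Z\,P_{\tilde y_t}}A_{t,\tilde y_t}-b\sum_kA_{t,k}.$$
   6. Set $\Theta_{t+1}=(\Theta_t-\eta G_t)_+$.

Each class other than $\hat y$ is predicted slightly less often than its score suggests. When $\hat y$ is correct, the mistakes saved in this way pay for the variance of $G_t$. This is why $T$ will not appear in the bound.

**Lemma 1.** *For every $V\succeq0$,*
$$\sum_t\langle V_t-V,G_t\rangle\le\frac{\operatorname{tr}V}{\eta}\ln\Big(1+\frac{\operatorname{tr}V}{\alpha}\Big)+\eta\sum_t\langle V_t+\alpha I,G_t^2\rangle .$$

*Proof.* Let $\Delta(\Theta)=\Phi(\Theta)-\langle V,\Theta\rangle$. Since $e^\theta-\theta-1\ge0$ and $\Theta_+\succeq\Theta$, we have $\Delta(\Theta_+)\le\Delta(\Theta)$.

Next, $\eta G_t\succeq-\eta KI\succeq-I$, so $e^{-\eta G_t}\preceq I-\eta G_t+\eta^2G_t^2$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ and the identity $\alpha e^{\Theta_t}=V_t+\alpha I$ then give
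$$\Delta(\Theta_{t+1})\le\Delta(\Theta_t-\eta G_t)\le\Delta(\Theta_t)-\eta\langle V_t-V,G_t\rangle+\eta^2\langle V_t+\alpha I,G_t^2\rangle .$$

We sum over $t$ and use $\Delta(\Theta_1)=0$. It remains to bound $-\Delta(\Theta_{T+1})$. If $V$ has eigenvalues $\lambda_i$, von Neumann's trace inequality shows that, for every $\Theta$,
$$-\Delta(\Theta)\le\sum_i\max_\theta\{\lambda_i\theta-\alpha(e^\theta-\theta-1)\}=\sum_i\{(\lambda_i+\alpha)\ln(1+\lambda_i/\alpha)-\lambda_i\}.$$
The last sum is at most $\sum_i\lambda_i\ln(1+\lambda_i/\alpha)$, which proves the lemma. □

Fix a trial, and let $S=\{k\ne y_t:P_k>0\}$.

**Proposition 1.** $\mathrm E_t\big[\eta\langle V_t+\alpha I,G_t^2\rangle\big]\le6\eta|S|+4K\eta b$.

*Proof.* We first show that $\pi_k+\eta\le3P_k$ whenever $P_k>0$. For $k\ne\hat y$, this follows from $P_k=\pi_k-6\eta$ and $\pi_k\ge12\eta$. For $k=\hat y$, it follows from $\eta\le1/K$ and
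$$P_{\hat y}\ge1-\sum_{k\ne\hat y}\pi_k\ge\max\{\pi_{\hat y},1/K\}.$$

For symmetric matrices, $(X-Y)^2\preceq2X^2+2Y^2$. We also have $A_{t,k}^2\preceq A_{t,k}$, $(\sum_kA_{t,k})^2\preceq K\sum_kA_{t,k}$ and $\langle V_t+\alpha I,A_{t,k}\rangle\le z_k+\eta$. The expectation is therefore at most
$$2\eta\sum_{k\in S}\frac{z_k+\eta}{Z^2P_k}+2K\eta b\sum_k(z_k+\eta).$$
Each fraction is at most $(\pi_k+\eta)/P_k\le3$. If $b=1$, then $\sum_kz_k\le1$, so the last sum is at most 2. □

Define the affine function
$$\psi_t(V)=\frac1Z\sum_{k\in S}\langle V,A_{t,k}\rangle+b\Big(1-\sum_k\langle V,A_{t,k}\rangle\Big).$$
Its gradient is $\mathrm E_t[G_t]$. Because scores are nonnegative, $\psi_t(V)\le\ell_t(V)$ for all $V\succeq0$.

**Proposition 2.** $(1-\varepsilon)(1-P_{y_t})\le\psi_t(V_t)-6\eta|S|-4K\eta b$.

*Proof.* The right side equals
$$\sum_{k\in S}(\pi_k-6\eta)+b(r-4K\eta).\tag{1}$$
The second term is nonnegative. If $y_t=\hat y$, the first term is $\sum_{k\ne y_t}P_k=1-P_{y_t}$, and the claim follows.

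Now let $y_t\ne\hat y$. Each $k\ne y_t$, whether in $S$ or not, contributes at least $\pi_k-12\eta$ to the first term. The second term is at least $r-4K\eta$. Since $\pi_{y_t}\le P_{y_t}+12\eta$, expression (1) is at least
$$1-\pi_{y_t}-12(K-1)\eta-4K\eta\ \ge\ 1-P_{y_t}-\varepsilon/2 .$$
Finally, $P_{y_t}\le\pi_{y_t}\le1/2$, so $\varepsilon/2\le\varepsilon(1-P_{y_t})$. □

**Theorem 1.** *Against any adaptive adversary, and for every $V\succeq0$, Algorithm 1 satisfies*
$$(1-\varepsilon)\,\mathrm E[M]\le\mathrm E\sum_t\ell_t(V)+\frac{32K\operatorname{tr}V}{\varepsilon}\ln\Big(1+\frac{32K\tau\operatorname{tr}V}{\varepsilon}\Big).\tag{2}$$

*Proof.* By Propositions 1 and 2 and the two properties of $\psi_t$,
$$(1-\varepsilon)(1-P_{y_t})-\ell_t(V)\le\mathrm E_t\big[\langle V_t-V,G_t\rangle-\eta\langle V_t+\alpha I,G_t^2\rangle\big].$$
Sum over $t$, take expectations and apply Lemma 1. □

**General costs.** Suppose that class $k$ has an arbitrary cost $c_k\in[0,1]$, observed only when $k$ is predicted. Replace $[\tilde y_t\ne y_t]$ by $c_{\tilde y_t}$ in $G_t$. Let the first sums in $\ell_t$ and $\psi_t$ have weights $c_k$ and range over all $k$ and over the support of $P$, respectively.

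Proposition 1 then holds with $K$ in place of $|S|$. Since $P_{\hat y}-\pi_{\hat y}\le r+12K\eta$, we get
$$\sum_kP_kc_k-22K\eta\le\psi_t(V_t)-6K\eta-4K\eta b .$$
Hence the expected total cost is at most $\varepsilon T$ plus the right side of (2).

### 3.3 The Euclidean Norm

Let $p=2$. Take $A_{t,k}$ to be block diagonal with $K$ blocks, with $\mathbf x_t\mathbf x_t^\top$ in block $k$ and zero elsewhere. We may then take $\tau=1$.

**Theorem 2.** *With these matrices, against any adaptive adversary, every interpolating $U$ with $\|U\|_2\le B$ satisfies*
$$(1-\varepsilon)\,\mathrm E[M]\le\mathrm E[L(U)]+\frac{32KB^2}{\varepsilon}\ln\Big(1+\frac{32KB^2}{\varepsilon}\Big).\tag{3}$$
*Suppose that bounds $B\ge1$ and $L\ge\mathrm E[L(U)]$ are known, and put $\Lambda=\ln(KB(L+2))$. Then the choice $\varepsilon=\min\{1/2,\,B\sqrt{K\Lambda/L}\}$ gives regret*
$$O\big(B\sqrt{KL\Lambda}+KB^2\Lambda\big).$$
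*In particular, $L=T$ gives regret $O(B\sqrt{KT\Lambda})$.*

*Proof.* Let $V$ be block diagonal with blocks $\mathbf u_k\mathbf u_k^\top$. Then $\operatorname{tr}V=\|U\|_2^2$ and
$$\ell_t(V)=\max\Big\{\sum_{k\ne y_t}(\mathbf u_k^\top\mathbf x_t)^2,\ 1-(\mathbf u_{y_t}^\top\mathbf x_t)^2\Big\}.\tag{4}$$
For interpolating $U$ this equals $[h_t\ne y_t]$, so (3) follows from Theorem 1.

For the tuned bound, use $1/(1-\varepsilon)\le1+2\varepsilon$, and note that the logarithm in (3) is $O(\Lambda)$. The last statement also uses that the regret is at most $T$. □

For a $U$ that does not interpolate, the same proof gives (3) with the sum of the losses (4) in place of $L(U)$.

Each block of $\Theta_t$ is supported on the span of the past instances, so the algorithm needs only inner products and works with any kernel. The work in trial $t$ is dominated by $O(K)$ symmetric eigendecompositions of order at most $\min\{d,t\}$.

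Theorem 1 also applies to exponential gradient when the weights are nonnegative and $\mathbf x_t\in[0,1]^d$: put $\operatorname{diag}(\mathbf x_t)$ in block $k$ and take $\tau=d$. For signed features and weights, the case $p=\infty$ of Theorem 4 conditionally rules out an efficient analogue.

### 3.4 Two Unconditional Lower Bounds

A *noisy label for class $k$* equals 1 with probability $2/5$. Otherwise it equals $k$ if $k\ne1$, and it is uniform on $\{2,\dots,K\}$ if $k=1$. For $K\ge3$, predicting anything other than $k$ lowers the chance of success by at least $1/10$. We call a prediction other than 1 a *probe*. The feedback from predicting 1 does not depend on $k$.

**Theorem 3.** *Let $p=2$, $K\ge3$, $B^2\ge6$ and $T\ge KB^2$. In dimension $T+1$, every learner has regret $\Omega(B\sqrt{KT})$ for some oblivious adversary and some interpolating $U$ with $\|U\|_2\le B$.*

*Proof.* Put
$$s=\lfloor(B^2-2)/4\rfloor,\qquad m=\lceil2\sqrt{KT/s}\rceil,\qquad n=\lfloor T/m\rfloor,\qquad \mu=K/m .$$
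Then $s\ge B^2/10$, $n\ge T/(2m)$, $\mu\le1/2$ and $\mu n\le s/4$.

Block $v\le n$ presents $(\mathbf e_0+\mathbf e_v)/\sqrt2$ for $m$ trials, with independent noisy labels for a class $h(v)$. While fewer than $s$ earlier blocks are special, block $v$ is special with probability $\mu$. A special block has $h(v)$ uniform on $\{2,\dots,K\}$, and any other block has $h(v)=1$. Leftover trials present $\mathbf e_0/\sqrt2$ with label 1.

Let $\mathbf u_k=\sqrt2\sum_{v:h(v)=k}\mathbf e_v$ for $k\ge2$, and $\mathbf u_1=\sqrt2\,\mathbf e_0-\sum_{k\ge2}\mathbf u_k$. This $U$ interpolates $h$, and $\|U\|_2^2\le2+4s\le B^2$.

By Markov's inequality, a given block starts with fewer than $s$ special predecessors with probability at least $3/4$. Condition on such a history, on the learner's random bits, and on which trials of the block have label 1. Consider the run of the block in which every probe is declared wrong, and put $j=\lceil(K-1)/2\rceil$.

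- Suppose that this run has at least $j$ probes. In a non-special block, the first $j-1$ probes all fail with probability at least $1/2$. The expected number of predictions different from $h(v)$ is thus at least $(1-\mu)j/2\ge K/12$.
- Otherwise the run tries at most $(K-1)/2$ classes. With probability at least $\mu/2$, the block is special and its class is never tried. The same expectation is then at least $\mu m/2=K/2$.

The regret averaged over $h$ is therefore at least $\frac1{10}\cdot\frac34\cdot\frac{nK}{12}=\Omega(B\sqrt{KT})$. Some fixed $h$ attains the average. □

The next result and Section 4 use the following *block adversary* for $K=3$. It has instances $\mathbf x(v)$ with hidden classes $\zeta_v\in\{2,3\}$, and an idle instance. Each $v$ receives a block of $m$ trials. Up to and including the first probe in the block, the adversary presents $\mathbf x(v)$ with independent noisy labels for $\zeta_v$. It fills the rest of the block with the idle instance and label 1.

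The loss (4) is not convex in the scores, and this cannot be avoided.

**Proposition 3.** *Let $p=2$, $K=3$ and $T=m^3$. Let $\ell(\mathbf s,y)$ be convex in $\mathbf s$, with $\ell(\mathbf 1_k,y)\le[k\ne y]$. For every learner there are an adaptive adversary and a matrix $U$ with $\|U\|_2^2=6$ such that*
$$\mathrm E\Big[M-\sum_t\ell(U^\top\mathbf x_t,y_t)\Big]\ge T^{2/3}/10 .$$

*Proof.* Use the block adversary with $m^2$ blocks, instances $\mathbf x(v)=(\mathbf e_0+\mathbf e_v)/\sqrt2$, idle instance $\mathbf e_0/\sqrt2$, and independent uniform $\zeta_v$. Let $\mathbf u_k=(\sqrt2/m)\sum_{v:\zeta_v=k}\mathbf e_v$ for $k=2,3$, and $\mathbf u_1=\sqrt2\,\mathbf e_0-\mathbf u_2-\mathbf u_3$.

The scores on $\mathbf x(v)$ are $(1-1/m)\mathbf 1_1+\mathbf 1_{\zeta_v}/m$. By convexity, their expected loss is at most $3/5-1/(5m)$. Predicting 1 fails with probability $3/5$, and the first probe of a block fails with probability $7/10$. Idle trials contribute a nonnegative amount. Each block thus contributes at least $1/10$ in expectation, and some fixed $\zeta$ attains the average. □

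## 4 Larger p-Norms

### 4.1 Full Feedback and Unlimited Computation

We first record what standard methods give. Here $p<\infty$. For $p=\infty$, the bounds hold with $p$ replaced by $2+\ln d$, because $\|\mathbf x\|_{2+\ln d}\le e\|\mathbf x\|_\infty$.

**Proposition 4.** *Against adaptive adversaries and interpolating $U$ with $\|U\|_q\le B$, where $B\ge1$, the following regret bounds are attainable:*

1. *$O(B\sqrt{pT})$ with full feedback, in polynomial time;*
2. *$O((pKB^2)^{1/3}T^{2/3})$ with partial feedback, in polynomial time;*
3. *$O(B\sqrt{pKT\ln(KT)})$ with partial feedback, in unlimited time.*

*Proof.* We use mirror descent with regularizer $\frac12\|W\|_q^2$ and step size $\eta$. On $n$ convex losses whose subgradients have dual norm at most $\sqrt2$, its regret is at most $B^2/(2\eta)+\eta(p-1)n$ (see Shalev-Shwartz, 2012).

(1) For scores $\mathbf s=W^\top\mathbf x$, let $\lambda(\mathbf s)=\max_{I\ne\emptyset}(\sum_{k\in I}s_k-1)/|I|$. The numbers $(s_k-\lambda(\mathbf s))_+$ sum to one, and we predict with these probabilities. The chance of a mistake is at most $1-s_y+\lambda(\mathbf s)$. This function is convex, equals $[k\ne y]$ at $\mathbf s=\mathbf 1_k$, and has subgradients in $\mathbf s$ of Euclidean norm at most $\sqrt2$. Run mirror descent on it.

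(2) With probability $\gamma$, guess uniformly, and pass the example to the learner of (1) if the guess is right. Otherwise follow that learner. Each example is passed with probability $\gamma/K$, so the regret is at most $\gamma T+KB^2/(2\eta\gamma)+\eta pT$. Optimize $\eta$ and $\gamma$.

(3) Mirror descent on the multi-class hinge loss, updated only after mistakes, errs at most $2pB^2$ times on the sequence $(\mathbf x_t,h_t)$. Form one expert for every list of at most $2pB^2$ pairs (trial, class). The expert follows this learner, except that in the listed trials it outputs the listed class and updates on it. One of these at most $(KT+1)^{2pB^2}$ experts outputs $h_1,\dots,h_T$.

Now run Exp4.P. With probability $1-\delta$, its regret to the best of $N$ experts is $O(\sqrt{KT\ln(N/\delta)})$ (Beygelzimer et al., 2011). Take $\delta=1/T$. □

### 4.2 The Computational Lower Bound

We use the following conjecture (see Brennan & Bresler, 2020).

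**Bipartite planted clique conjecture.** *Fix $\beta>0$ and $\delta\in(0,1/2)$. Let $D=\lceil n^\beta\rceil$, $k_1=\lceil n^{1/2-\delta}\rceil$ and $k_2=\lceil D^{1/2-\delta}\rceil$. No randomized polynomial-time test distinguishes the following two distributions with error probability tending to zero:*

- *(null) an $n\times D$ matrix of independent uniform signs;*
- *(planted) the same matrix, with a uniformly chosen $k_1\times k_2$ submatrix set to $+1$.*

Averaging the planted columns nearly identifies the planted rows. The next lemma removes the remaining error exactly, at a cost equal to its Euclidean length.

**Lemma 2.** *Let $Y$ be an $N\times D$ sign matrix, where $N$ is a power of two, and let $H$ be a Hadamard matrix of order $N$. Suppose that $Y=+1$ on $\mathcal R\times\mathcal C$, and that $|\sum_{j\in\mathcal C}Y_{vj}|\le\theta|\mathcal C|$ for every $v\notin\mathcal R$. Put $\phi(v)=(D^{-1/p}Y_v,\ N^{-1/p}H_v)$, where $Y_v$ and $H_v$ are the $v$th rows. Then some $\mathbf u$ satisfies $\mathbf u^\top\phi(v)=[v\in\mathcal R]$ for all $v$, and*
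$$\|\mathbf u\|_q\le(D/|\mathcal C|)^{1/p}+\theta\sqrt N .$$

*Proof.* Let $\mathbf u'$ equal $D^{1/p}/|\mathcal C|$ on $\mathcal C$ and zero elsewhere, so that $\|\mathbf u'\|_q=(D/|\mathcal C|)^{1/p}$. Its inner product with $D^{-1/p}Y_v$ is $[v\in\mathcal R]+\xi_v$, where $|\xi_v|\le\theta$.

Let $\mathbf u''=-N^{1/p-1}H^\top\xi$. Its inner product with $N^{-1/p}H_v$ is $-\xi_v$, and
$$\|\mathbf u''\|_q\le N^{1/q-1/2}\|\mathbf u''\|_2=\|\xi\|_2\le\theta\sqrt N .$$
Take $\mathbf u=(\mathbf u',\mathbf u'')$. □

The next lemma shows that a short list of candidate rows reveals the planted submatrix, however the list was chosen.

**Lemma 3.** *In the setting of the conjecture, let $1\le\beta\le2$ and $\delta<1/100$. For a set $F$ of rows of the input matrix $Y$, put $\sigma(F)=\|Y_FY_F^\top-DI\|_{\mathrm{op}}$. With probability $1-o(1)$:*

- *in the null case, $\sigma(F)<k_1k_2/4$ for all $F$ with $|F|\le n^{1-8\delta}$;*
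- *in the planted case, $\sigma(F)\ge k_1k_2/4$ for all $F$ containing at least $k_1/2$ planted rows.*

*Proof.* For $f$ fixed rows of independent signs, $\sigma=O(\sqrt{D(f+w)}+f+w)$ with probability at least $1-2e^{-w}$ (Vershynin, 2018, Theorem 4.6.1). Take $f=\lfloor n^{1-8\delta}\rfloor$ and $w=2f\ln n$, and apply a union bound. Simultaneously for all $|F|\le f$,
$$\sigma(F)=O\big(\sqrt{D\ln n}\;n^{1/2-4\delta}\big).$$
This is $o(k_1k_2)$, because $D\le n^2$ implies $k_1k_2\ge\sqrt D\,n^{1/2-3\delta}$.

In the planted case, consider the principal submatrix of $Y_FY_F^\top-DI$ on the planted rows in $F$. The planted columns contribute $k_2(\mathbf 1\mathbf 1^\top-I)$, whose norm is at least $k_2(k_1/2-1)$. Since $k_1\le f$, the bound above shows that the other columns contribute $o(k_1k_2)$. □

**Theorem 4.** *Assume the bipartite planted clique conjecture. Fix $p\in(2,\infty]$, $a\in(0,1/6]$ and $\epsilon>0$, and let $K=3$. No learner with partial feedback and running time $\operatorname{poly}(d,T)$ has, for all large $T$, regret at most*
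$$T^{1/2+a-\epsilon}$$
*against all adaptive adversaries in dimension $d\le T^2$ and all interpolating $U$ with*
$$\|U\|_q\le T^{4a/(p+2)+\epsilon}.$$

*Proof.* Suppose that such a learner exists. We may assume $\epsilon<1/10$. The idea is that a learner with small regret must probe most planted rows but can afford few other probes, so it produces the list needed in Lemma 3.

**Parameters.** Let $\delta=\epsilon/10$ and $\beta=2p/(p+2)$, with $\beta=2$ if $p=\infty$. Let $N$ be the power of two in $[3n,6n)$, and put
$$J=\lceil n^{1/(8a)-3/4}\rceil,\qquad m=J\lceil\sqrt n\rceil,\qquad T=JNm .$$
Then $T=\Theta(J^2n^{3/2})=\Theta(n^{1/(4a)})$, so $T^{1/2+a}=\Theta(Jn)$. Since $T\ge n$, the assumed regret is $O(Jn^{1-10\delta})$.

**One run.** Given an $n\times D$ input matrix, form $J$ groups of $N$ rows each. Give each row $v$ an independent uniform class $\zeta_v\in\{2,3\}$, and select one group uniformly at random. Copy the input into the first $n$ rows of that group that have $\zeta_v=2$. Such rows exist except with probability $e^{-\Omega(n)}$; if they do not, copy nothing. Fill all other rows with independent uniform signs.

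Define $\phi(v)$ within each group as in Lemma 2, using separate coordinates for different groups. Put $\mathbf x(v)=\frac13(1,\phi(v))$, with idle instance $\frac13(1,\mathbf 0)$. These vectors have $p$-norm at most 1 and dimension $1+J(D+N)\le T^2$. To make them rational, round the two scale factors in $\phi$ down to powers of two; this at most doubles the norm in Lemma 2.

Run the learner against the block adversary with block length $m$. Call a row *probed* if its block contains a probe. Let $Q^+$ count the probed rows whose first probe equals $\zeta_v$, and let $Q^-$ count the other probed rows. Put
$$Q=Q^++Q^-,\qquad X=\tfrac14Q^+-\tfrac7{20}Q^- .$$
Let $Q^*$ count the probed rows in the selected group, and let $F$ be the set of probed input rows.

**The test.** Perform $T^3$ independent runs on the same input. Answer "planted" if any of the following holds:

- (i) some run has $X>4\ln T$;
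- (ii) the first run has $Q\le Jn^{1-9\delta}$ and $Q^*>n^{1-8\delta}$;
- (iii) the first run has $Q^*\le n^{1-8\delta}$ and $\sigma(F)\ge k_1k_2/4$.

This takes polynomial time.

**The null case.** The rows, the classes and the selected group are mutually independent. Before its first probe in a block, the learner has no information about $\zeta_v$. Each probed row therefore changes $X$ by $1/4$ or by $-7/20$, with equal conditional probabilities. Since $e^{1/4}+e^{-7/20}<2$, we have $\mathrm E[e^X]\le1$. By Markov's inequality and a union bound, (i) has probability at most $1/T$.

The selected group is independent of the set of probed rows, so the conditional mean of $Q^*$ is $Q/J$. Hence (ii) has probability at most $n^{-\delta}$. By Lemma 3, (iii) has probability $o(1)$.

**The planted case: the competitor.** Put $\theta=n^\delta/\sqrt{k_2}$. By Hoeffding's inequality, the non-planted input rows satisfy the hypothesis of Lemma 2 with probability $1-o(1)$. Fix an input for which they do, and for which the planted conclusion of Lemma 3 holds. Except with probability $n^{-\omega(1)}$, the setup of a run copies the input, and the added rows of the selected group satisfy the hypothesis too. The exceptional setups change the expectations below by $o(1)$.

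For a successful setup, take $\mathbf u$ from Lemma 2 for the selected group, padded with zeros. Let
$$\mathbf u_1=3(1,-\mathbf u),\qquad\mathbf u_2=3(0,\mathbf u),\qquad\mathbf u_3=\mathbf 0 .$$
This $U$ is interpolating. It predicts 2 on the planted rows and 1 on all other instances. Its norm is
$$\|U\|_q=O\big(n^{\beta/(2p)+\delta}+n^{1/2-\beta/4+2\delta}\big)=O\big(n^{1/(p+2)+2\delta}\big),$$
because our choice of $\beta$ gives $\beta/(2p)=1/2-\beta/4=1/(p+2)$. For large $n$ this is at most $T^{4a/(p+2)+\epsilon}$. Conditionally on the setup, $U$ is fixed, so the assumed regret bound applies.

**The planted case: the probes.** If a run has $X>4\ln T$ with probability at least $T^{-2}$, then (i) occurs with probability $1-o(1)$. Suppose instead that this probability is smaller. Since $X\le T$, we then have $\mathrm E[X]\le4\ln T+1$.

Compare both $U$ and the learner with the classifier that always predicts 1. Let $Q^0$ count the unprobed planted rows.

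- In each trial showing a planted row, $U$ gains $1/5$ in expectation. Its total expected gain is thus at least $m\,\mathrm E[Q^0]/5$.
- The first probe of a block gains $1/5$ in expectation if it equals $\zeta_v$, and loses $2/5$ otherwise. Idle trials give no gain. The learner's expected gain is thus at most $\mathrm E[Q^+/5-2Q^-/5]=\mathrm E[X-Q/20]$.

The regret is the difference of these two gains, so
$$\frac m5\,\mathrm E[Q^0]+\frac1{20}\,\mathrm E[Q]=O(Jn^{1-10\delta}).$$
By Markov's inequality, with probability $1-o(1)$ the first run has
$$Q\le Jn^{1-9\delta}\qquad\text{and}\qquad Q^0\le n^{1/2-9\delta}\le k_1/2 .$$
In that event, either (ii) holds, or $Q^*\le n^{1-8\delta}$ and Lemma 3 gives (iii).

The test therefore errs with probability $o(1)$ in both cases, contradicting the conjecture. □

**Corollary 1.** *Assume the conjecture. Let $2<p<\infty$, $0\le c<(p+2)/4$ and $c'\ge0$. For $K=3$, no polynomial-time learner with partial feedback has regret*
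$$(B^c\sqrt T+B^{c'})\operatorname{polylog}(dT)$$
*against adaptive adversaries and all interpolating $U$ with $\|U\|_q\le B$. For $p=\infty$, the same holds for all $c,c'\ge0$.*

*Proof.* Take $B=T^{4a/(p+2)+\epsilon}$. Choose first $a$ and then $\epsilon$ small enough that $B^{c'}\le\sqrt T$ and $c\,(4a/(p+2)+\epsilon)<a-\epsilon$. The stated bound then contradicts Theorem 4. □

The threshold $(p+2)/4$ equals 1 at $p=2$, where Theorem 2 attains it. It exceeds 1 for every $p>2$.

## 5 Conclusion

Against interpolating classifiers, the cost of partial feedback depends on the geometry. In the Euclidean case, a matrix potential attains near-optimal regret in polynomial time, with no uniform exploration and no dependence on the dimension. For every larger $p$-norm the corresponding regret is attainable in principle. Under the bipartite planted clique conjecture, it is not attainable efficiently against adaptive adversaries.

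Three questions remain open:

- We do not know whether the exponent $(p+2)/4$ is tight, or even whether $\operatorname{poly}(B)\sqrt T$ is efficiently attainable for a fixed $p\in(2,\infty)$.
- The reduction uses an adaptive adversary, and we have not shown the same separation for oblivious ones.
- Theorem 2 counts the actual mistakes of the competitor only when it interpolates. Other linear classifiers are charged the loss (4), and we do not know how far that charge can be reduced.
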